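\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem*{remark}{Remark}
\def\RR{\mathbb{R}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\BB{\mathcal{B}}
\def\QQ{\mathcal{Q}}
\def\WW{\mathcal{W}}
\def\Pol{\mathcal{P}}
\def\OO{\mathcal{O}}
\DeclareMathOperator*{\osc}{osc}

\title[Subquadratic computation of the binary response NPMLE]{Subquadratic computation of the NPMLE for random coefficient binary response with smooth data and moderate fitted probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The nonparametric maximum likelihood estimator (NPMLE) for binary response with $d$ random coefficients puts its mass on cells of an arrangement of $n$ hyperplanes. Existing exact algorithms examine of order $n^d$ cells. We show that for every fixed $d$, with overwhelming probability, $\OO(n^{7/4})$ arithmetic operations suffice to produce a short list containing every cell that receives mass, and to maximize the likelihood to superpolynomial accuracy. Two conditions are needed. The observations are iid with an infinitely differentiable density for the signed covariate direction, and no fitted probability is below $n^{-\delta}$, for a small $\delta=\delta(d)>0$. The model may be misspecified or unidentified. The algorithm tests the second condition. It holds in two classes of correctly specified models, and it is automatic if the likelihood allows a response error rate of at least $n^{-\delta}$. For arbitrary data, the exponent must grow linearly with $d$ unless the exponential time hypothesis fails.
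\end{abstract}
\maketitle

\section{Introduction}

Nonparametric maximum likelihood for mixtures begins with Kiefer and Wolfowitz (1956). Cosslett (1983) brought it to binary response with a random intercept, and Ichimura and Thompson (1998) allowed random slopes. Unlike the deconvolution method of Gautier and Kitamura (2013), or the fixed grids of Fox, Kim, Ryan and Bajari (2011), the estimator needs no tuning. The obstacle is computation. Gu and Koenker (2018) gave an exact method, which enumerates the cells of a hyperplane arrangement with $\OO(n^d)$ linear programs and then solves a convex program. Each further random coefficient multiplies the work by $n$. Our purpose is to show that, for smooth random data and fitted probabilities that are not too small, the dimension can be removed from the exponent.

The model is
\begin{equation}\label{model}
y_i=1\{x_i^\top\beta_i\ge0\},\qquad x_i\in\RR^{d+1},
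\end{equation}
with the $\beta_i$ drawn from an unknown $F_0$, independently of the $x_i$. Gu and Koenker take $x_i=(1,z_i,-v_i)$ and $\beta_i=(\eta_i,1)$. Nonrandom coefficients, if present, are held fixed and absorbed in $v_i$. Put
\[
X_i=(2y_i-1)x_i/\|x_i\|,\qquad R(x)=\{\beta:x^\top\beta>0\},\qquad R_i=R(X_i).
\]
The parameter space $\BB$ will be a fixed finite union of \emph{panels} $\{T(\eta,1):\eta\in[0,1]^d\}$, with $T$ nonsingular. One panel gives a box of values of $\eta$. The upper half of the surface of $[-1,1]^{d+1}$ gives unrestricted $\eta\in\RR^d$, and the whole surface gives all directions. An NPMLE is a distribution on $\BB$ that maximizes
\begin{equation}\label{lik}
\sum_{i=1}^n\log p_i(F),\qquad p_i(F)=\rho+(1-2\rho)F(R_i).
\end{equation}
The usual estimator has $\rho=0$. We also allow any given rate $\rho\in[0,1/4]$ of response error. The fitted probabilities $\hat p_i$ are unique, although the maximizer need not be.

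Let $a(\beta)=(1\{\beta\in R_i\})_{i\le n}$. A \emph{cell} is a set of points of $\BB$ that share a value of $a$. In general position these are the cells of the arrangement, and the treatment of their boundaries is immaterial. To compute the estimator exactly is to find a list of cells that includes every cell charged by any NPMLE. The convex program on that list then has the same solutions as \eqref{lik}.

Write $\kappa=d/(2d+1)$. Theorem \ref{main} finds such a list, of length at most $n^{\kappa+\epsilon}$, in $n^{5/4+\kappa+\epsilon}$ operations. For small $\epsilon$ the exponent is below $7/4$ in every dimension. The theorem requires that the $X_i$ be iid with a $C^\infty$ density and that $\min_i\hat p_i\ge n^{-\delta}$, where $\delta>0$ depends on $d$ and $\epsilon$. Theorem \ref{hard} shows that some restriction on the data is needed under the exponential time hypothesis.

We know of no earlier bound for this estimator with an exponent free of $d$. Vertex direction and support reduction methods, as in Lindsay (1983) and Groeneboom, Jongbloed and Wellner (2008), must repeatedly maximize a weighted count of half-spaces. The same step is the bottleneck for the convex neural networks of Bach (2017). In general it takes time of order $n^d$, or about $\epsilon^{-d}$ for accuracy $\epsilon$; see Matheny and Phillips (2021) and Munteanu, Omlor and Phillips (2026). The algorithms of Polyanskiy and Sellke (2025) and Zhang (2026) concern Gaussian and exponential family mixtures, whose kernels are smooth. Han, Shen and Wu (2026) bound the support of the Gaussian NPMLE by splitting the gradient function into two parts and using polynomial approximation and anti-concentration. Our analysis has a similar outline, but our gradient function is piecewise constant, and its near maximizers must be found as well as counted.

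Section 2 describes the idea in one dimension. Section 3 constructs the algorithm, and Section 4 states its guarantees. Proofs are in Appendix A, apart from the worst case example, which is in Appendix B.

\section{The Univariate Case}

This section is heuristic. For weights $w_i$ define
\[
D_w(\beta)=\sum_{i=1}^nw_i1\{\beta\in R_i\}.
\]
Every cell charged by an NPMLE maximizes $D_w$ at $w_i=1/\hat p_i$. When $d=1$, $D_w$ is a random walk with drift, indexed by the ordered thresholds. Over an interval containing $N$ thresholds it departs from its trend by about $\sqrt N$. To find its maximum we can bisect, discarding an interval once its trend is well over $\sqrt N$ below the best value seen. Few intervals survive at any scale, because a random walk seldom has many separated near maxima. Grill, Valko and Munos (2018) analyze such a search for Brownian motion.

Sorting is simpler when $d=1$, but the search has no obvious dependence on dimension. Three difficulties arise in using it. The weights depend on the data and are chosen precisely to make many cells tie. The trend is irregular in places that depend on the weights, and a search may overlook a narrow peak there. Finally, the optimal weights are unknown, so we need an optimization method that takes few steps and visits only weights for which the search works.

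\section{The Multivariate Case}

Fix $\epsilon>0$, and take $b>0$ small in terms of $d$ and $\epsilon$. In an exponent, $\OO(b)$ hides a constant depending only on $d$. Put
\[
K=\lceil n^{2\delta}\rceil,\qquad \zeta=\tfrac12n^{-\log n},
\]
with $\delta$ to be fixed below. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $\OO(n^{-A})$ for every $A$. Arithmetic on real numbers, square roots, rounding, comparisons and uniform random draws have unit cost.

\subsection{A dual problem with polynomial weights}
Let $\tau=(1-2\rho)/(1-\rho)\in[2/3,1]$. Up to an additive constant, \eqref{lik} equals $\tau L(F)$, where $L(F)=\sum_i\ell(F(R_i))$ and
\[
\ell(q)=\tau^{-1}\log(1-\tau+\tau q)=-\sum_{k\ge1}\tau^{k-1}(1-q)^k/k .
\]
Let $\ell_K\ge\ell$ be the sum of the first $K$ terms, and define $L_K$ accordingly. The derivative $\varphi(q)=\ell_K'(q)=\sum_{k=0}^{K-1}\tau^k(1-q)^k$ satisfies
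\[
1\le\varphi\le K,\qquad 1/2\le-\varphi'\le K^2\qquad\text{on }[0,1].
\]
On $[1,\varphi(0)]$ put $h(w)=\max_{0\le q\le1}\{\ell_K(q)-wq\}$, so that $|h'|\le1$ and $h''\ge K^{-2}$. For $S\subset\BB$ and $w\in[1,\varphi(0)]^n$ let
\[
\Psi_S(w)=\max_SD_w+\sum_ih(w_i),\qquad\Psi=\Psi_\BB .
\]
Define $w_F(x)=\varphi(F(R(x)))$. We identify a weight function $w$ with the vector $(w(X_i))_{i\le n}$ when taking norms or evaluating $D_w$ and $\Psi_S$. For $F$ supported on $S$ we have $L_K(F)\le\Psi_S(w)$, and
\begin{equation}\label{gap}
\Psi_S(w_F)-L_K(F)=\max_SD_{w_F}-\int D_{w_F}\,dF .
\end{equation}
The right side vanishes when $F$ maximizes $L_K$ on $S$. The corresponding $w_F$ is therefore the unique minimizer of $\Psi_S$, which we call $w_S$.

Let $\QQ$ consist of the intersections of $2d+2$ open or closed half-spaces of $\RR^{d+1}$ whose boundaries contain the origin. Repetitions are allowed, and $\emptyset\in\QQ$.

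\begin{lemma}\label{rep}
There is an integer $c_d$ such that, with $M=K^{c_d}$, every $w_F$ with $F$ finitely supported has the form
\begin{equation}\label{W}
w(x)=1+M\int1_Q(x)\,d\nu(Q),\qquad x\ne0,
\end{equation}
for a finitely supported probability $\nu$ on $\QQ$. A draw from $\nu$ takes at most $K$ draws from $F$ and $\OO(M)$ operations.
\end{lemma}

Let $\WW$ be the convex class of all functions \eqref{W}. We fix $\delta>0$ so that $M\le n^{b/8}$ for large $n$. The lemmas below use only $K\le M\le n^{b/4}$ and $\log(1/\zeta)\asymp\log^2n$. They therefore apply, with the same $K$ and $\zeta$, to subsamples of size at least $\sqrt n$.

\begin{lemma}\label{solve}
If $|S|\le\sqrt n$, then in $|S|\,n^{1+\OO(b)}$ operations one can find, w.o.p., a distribution $F$ on $S$ with $\Psi_S(w_F)-L_K(F)\le\zeta$.
\end{lemma}

\subsection{Dimension reduction based on covers}
The \emph{slack} of a point is $\sigma(\beta)=\max_\BB D_w-D_w(\beta)$. Call a finite set $S\subset\BB$ a \emph{cover} for $w$ if every $\beta\in\BB$ has a partner $\beta'\in S$ with
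\[
\|a(\beta)-a(\beta')\|\le\sigma(\beta),\qquad\sigma(\beta')\le2\sigma(\beta).
\]
A cover meets every cell of slack less than one, and it represents the other cells more coarsely as their slack grows. This is enough to permit a long step in the dual. The step is of the stabilized kind used in column generation, for example by Ben-Ameur and Neto (2007).

\begin{lemma}\label{step}
Let $S$ be a cover for $w$, let $F$ be as in Lemma \ref{solve}, and put
\begin{equation}\label{update}
w^+=(1-\lambda)w+\lambda w_F,\qquad\lambda=(2+\|w_F-w\|)^{-1}.
\end{equation}
If $\Delta=\Psi(w)-\min\Psi$, then for large $n$
\[
\Psi(w^+)-\min\Psi\le\Delta-\frac{\Delta}{3+K\sqrt{2\Delta}}+\zeta .
\]
\end{lemma}

\subsection{Locating the irregular cubes}
We work in one panel at a time, in coordinates where $\beta=(\eta,1)$ and $\eta\in[0,1]^d$. Let $s_0$ and $s_1$ be the largest powers of two not exceeding $n^{-1/(2d+1)}$ and $1/n$ respectively. A \emph{cube} is a closed dyadic subcube of a panel with side in $[s_1,s_0]$. There are $\OO(n^\kappa)$ cubes of side $s_0$, which we call \emph{roots}. For a cube $B$ of side $s$, let $B^*$ be its $n^{2b}s$-neighborhood, and let $N(B)$ be the number of observed hyperplanes that meet $B$.

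Given $w\in\WW$, generate a random point as follows. Draw $Q$ from $\nu$, and let $\xi_1,\dots,\xi_{2d+2}$ be the unit inner normals of its half-spaces. Independently for each $j$, draw $I_j$ uniformly from $\{0,\dots,\lceil3\log_2n\rceil\}$ and then an integer $k_j$ uniformly from $[-2^{I_j},2^{I_j}]$. Form
\begin{equation}\label{omega}
\omega=(\omega',\omega_0)=\sum_jk_j\xi_j\in\RR^d\times\RR ,
\end{equation}
and return $\omega'/\omega_0$ if $\omega_0\ne0$. Repeat this $\lceil n^{\kappa+4b}\rceil$ times, and \emph{mark} $B$ if $B^*$ contains a returned point. At most $n^{\kappa+\OO(b)}$ cubes are marked.

The vector $\omega$ is a random frequency of the weight function, in the spirit of Barron (1993). A plane wave of frequency $\omega$ makes the trend of $D_w$ irregular only near $\omega'/\omega_0$. Thus the marks locate the irregularities without knowledge of the distribution of the data.

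\subsection{Searching the arrangement}
Let $\Pol$ be the real polynomials of degree at most $\lceil3/b\rceil$ in each variable. Given $B$, interpolate $D_w$ by a member of $\Pol$ on the regular tensor grid of $B$. Let $\eta_B\in B$ be a point at which the interpolant is within one of its maximum on $B$. By the Tarski--Seidenberg theorem, $\OO(1)$ operations decide whether a member of $\Pol$ attains a given level on a given box. Bisection therefore finds $\eta_B$ in $\OO(\log n)$ operations.

\begin{algo}[Construction of a cover]\label{alg1}
The input is $w\in\WW$, with a means of sampling from $\nu$.
\begin{enumerate}
\item[(a)] Draw fresh marks. Start with $S$ and a priority queue both empty, and examine the roots of all panels.
\item[(b)] To \emph{examine} $B$, compute $N(B)$. If $N(B)\le n^b$, enumerate the cells that meet $B$ and add a point of each to $S$. Otherwise put $B$ in the queue. Its key is $+\infty$ if it is marked, and $D_w(\eta_B)+2n^b\sqrt{N(B)}$ if it is not.
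\item[(c)] While some key exceeds $\max_SD_w$, remove a cube with the largest key and examine its $2^d$ children. Stop with failure if that cube has side $s_1$.
\item[(d)] Add $\eta_B$ to $S$ for each $B$ left in the queue, and return $S$.
\end{enumerate}
\end{algo}

Cell enumeration, which can be done by the method of Gu and Koenker, is applied only to arrangements of at most $n^b$ hyperplanes.

\begin{algo}[Computation of the NPMLE]\label{alg2}
Start with any point mass $F$.
\begin{enumerate}
\item[(a)] For each $n'=\lceil n/2^j\rceil\ge\sqrt n$, $j\ge0$, in increasing order of size, use the first $n'$ observations as follows. Set $w=w_F$. Then repeat $\lceil n^{1/4+b}\rceil$ times: find $S$ by Algorithm \ref{alg1} for sample size $n'$, find $F$ by Lemma \ref{solve}, and update $w$ by \eqref{update}.
\item[(b)] If $\min_ip_i(F)<n^{-\delta}/2$, report an extreme fit. Otherwise return the last $S$ and $F$.
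\end{enumerate}
\end{algo}

Every iterate is a stored convex combination of functions $w_F$. It therefore lies in $\WW$, and its $\nu$ can be sampled.

\section{Complexity and Exactness}

\begin{assumption}\label{A}
The $X_i$ are iid with a $C^\infty$ density on the unit sphere of $\RR^{d+1}$.
\end{assumption}

The density is unknown to the algorithm and may vanish on large sets. Model \eqref{model} need not hold. If it does, it suffices that the random hyperplane $x_i^\perp$ have a smooth density and that $F_0(R(x))$ be smooth in $x$. Gaussian covariates with a Gaussian mixture $F_0$, as in the second simulation of Gu and Koenker, are an example.

Split $D_w=G_w+Z_w$, where
\[
G_w(\beta)=n\int w(x)1\{\beta\in R(x)\}\,dP(x)
\]
and $P$ is the law of $X_1$. Let $\mu(B)=\EE N(B)$. In the next three lemmas Assumption \ref{A} holds, and $w\in\WW$ may depend on the data in any way, provided that it is chosen before the marks are drawn.

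\begin{lemma}\label{drift}
W.o.p., on every unmarked cube $B$ the function $G_w$ is uniformly within $n^{-b}\sqrt{1+\mu(B)}$ of a member of $\Pol$.
\end{lemma}

\begin{lemma}\label{count}
W.o.p., at most $n^{\kappa+\OO(b)}$ cubes $B$ have $N(B)>n^b$ and contain a point of slack at most $2n^b\sqrt{N(B)}$.
\end{lemma}

\begin{lemma}\label{cover}
W.o.p., Algorithm \ref{alg1} returns a cover for $w$ of size at most $n^{\kappa+\OO(b)}$, using at most $n^{1+\kappa+\OO(b)}$ operations.
\end{lemma}

Lemma \ref{count} is an isolation statement, related to the bounds on winner gaps of Beier and V\"ocking (2006). To make it uniform in the weights we use Maurey's sampling argument (Pisier, 1981).

\begin{theorem}\label{main}
For every $d\ge1$ and $\epsilon>0$ there are $b,\delta>0$, depending only on $d$ and $\epsilon$, with the following property. Let Assumption \ref{A} hold, and let $\rho\in[0,1/4]$, possibly depending on $n$. W.o.p., Algorithm \ref{alg2} halts within
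\[
n^{\frac54+\frac d{2d+1}+\epsilon}
\]
operations, and one of the following occurs.
\begin{enumerate}
\item[(i)] It returns a set $S$ of at most $n^{d/(2d+1)+\epsilon}$ points that meets every cell charged by any NPMLE, and a distribution on $S$ whose log likelihood is within $n^{-\log n}$ of the maximum.
\item[(ii)] It reports an extreme fit, and $\min_i\hat p_i<n^{-\delta}$.
\end{enumerate}
In particular, if $\rho\ge n^{-\delta}$ then (i) holds w.o.p.\ under Assumption \ref{A} alone.
\end{theorem}

\begin{remark}
The probability refers to both the data and the random draws. The algorithm supplies no certificate of optimality for an arbitrary data set. The sample size at which the bounds take effect depends on $d$, $\epsilon$, $\BB$ and the density, and our proof makes it very large. We have not implemented the method.
\end{remark}

For the usual estimator, (ii) can be excluded in two settings. In the first, each choice problem leaves some agent in a central ball indifferent. In the second, no sign restriction is imposed.

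\begin{theorem}\label{overlap}
Let $\rho=0$, and let Assumption \ref{A} and model \eqref{model} hold with $F_0$ supported on $\BB$. Suppose that either
\begin{enumerate}
\item[(a)] $d\ge2$, $\BB$ is a box of values of $\eta$, the density of $x_i^\perp$ is positive exactly on the hyperplanes that meet a given open ball, and $F_0$ has a density and charges both sides of every hyperplane that meets the closed ball; or
\item[(b)] $\BB$ is the surface of $[-1,1]^{d+1}$, the density of $x_i^\perp$ is everywhere positive, and $F_0$ charges every $R(x)$ and is singular with respect to its image under $\beta\mapsto-\beta$.
\end{enumerate}
Then $\liminf_n\min_i\hat p_i>0$ almost surely. Hence alternative (i) of Theorem \ref{main} holds with probability tending to one.
\end{theorem}

\begin{remark}
Gu and Koenker's consistency theorem has compactly supported coefficients and covariates with full support. Choice probabilities then approach zero, and we expect extreme fits when $\rho=0$. For smooth models of that kind we establish (i) only when $\rho\ge n^{-\delta}$.
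\end{remark}

The lower bound on the fitted probabilities does not by itself make the problem easy.

\begin{theorem}\label{hard}
Let $\rho=0$ and $\eta\in[0,1]^d$, and consider rational data of total bit length $n_*$ for which $\min_i\hat p_i\ge1/4$. Unless the exponential time hypothesis fails, no Turing machine finds, for all $d$ and all such data, a set of points meeting every cell charged by an NPMLE in time $g(d)\,n_*^{o(d)}$, for any computable $g$.
\end{theorem}

\section{Conclusion}

For smooth random data with fitted probabilities of at least $n^{-\delta}$, almost all of the hyperplane arrangement can be ignored, and the NPMLE can be computed in subquadratic time in any fixed dimension. It remains open whether the condition on fitted probabilities can be dropped. It would also be useful to remove the factor $n^{1/4}$ contributed by the outer iteration, which would bring the cost close to that of writing down the reduced incidence matrix.

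\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bach, F. (2017): ``Breaking the curse of dimensionality with convex neural networks,'' \emph{J. Mach. Learn. Res.}, 18(19).

Barron, A. (1993): ``Universal approximation bounds for superpositions of a sigmoidal function,'' \emph{IEEE Trans. Inform. Theory}, 39, 930--945.

Beier, R., and B. V\"ocking (2006): ``Typical properties of winners and losers in discrete optimization,'' \emph{SIAM J. Comput.}, 35, 855--881.

Ben-Ameur, W., and J. Neto (2007): ``Acceleration of cutting-plane and column generation algorithms: applications to network design,'' \emph{Networks}, 49, 3--17.

Boucheron, S., O. Bousquet, and G. Lugosi (2005): ``Theory of classification: a survey of some recent advances,'' \emph{ESAIM Probab. Stat.}, 9, 323--375.

Chen, J., X. Huang, I. Kanj, and G. Xia (2006): ``Strong computational lower bounds via parameterized complexity,'' \emph{J. Comput. System Sci.}, 72, 1346--1367.

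Cosslett, S. (1983): ``Distribution-free maximum likelihood estimator of the binary choice model,'' \emph{Econometrica}, 51, 765--782.

Fox, J., K. Kim, S. Ryan, and P. Bajari (2011): ``A simple estimator for the distribution of random coefficients,'' \emph{Quant. Econ.}, 2, 381--418.

Gautier, E., and Y. Kitamura (2013): ``Nonparametric estimation in random coefficients binary choice models,'' \emph{Econometrica}, 81, 581--607.

Giannopoulos, P., C. Knauer, and G. Rote (2009): ``The parameterized complexity of some geometric problems in unbounded dimension,'' arXiv:0906.3469.

Grill, J.-B., M. Valko, and R. Munos (2018): ``Optimistic optimization of a Brownian,'' \emph{Advances in Neural Information Processing Systems}, 31.

Groeneboom, P., G. Jongbloed, and J. Wellner (2008): ``The support reduction algorithm for computing non-parametric function estimates in mixture models,'' \emph{Scand. J. Statist.}, 35, 385--399.

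Gu, J., and R. Koenker (2018): ``Nonparametric maximum likelihood methods for binary response models with random coefficients,'' arXiv:1811.03329.

Han, Y., Y. Shen, and Y. Wu (2026): ``Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions,'' arXiv:2610.40566.

Ichimura, H., and T. S. Thompson (1998): ``Maximum likelihood estimation of a binary choice model with random coefficients of unknown distribution,'' \emph{J. Econometrics}, 86, 269--295.

Kiefer, J., and J. Wolfowitz (1956): ``Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters,'' \emph{Ann. Math. Statist.}, 27, 887--906.

Lindsay, B. (1983): ``The geometry of mixture likelihoods: a general theory,'' \emph{Ann. Statist.}, 11, 86--94.

Matheny, M., and J. Phillips (2021): ``Approximate maximum halfspace discrepancy,'' arXiv:2106.13851.

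Monteiro, R., and I. Adler (1989): ``Interior path following primal-dual algorithms. Part II: Convex quadratic programming,'' \emph{Math. Programming}, 44, 43--66.

Munteanu, A., S. Omlor, and J. Phillips (2026): ``Hardness of high-dimensional linear classification,'' arXiv:2603.19061.

Pilanci, M., and M. Wainwright (2016): ``Iterative Hessian sketch: fast and accurate solution approximation for constrained least-squares,'' \emph{J. Mach. Learn. Res.}, 17(53).

Pisier, G. (1981): ``Remarques sur un r\'esultat non publi\'e de B. Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, \'Ecole Polytechnique.

Polyanskiy, Y., and M. Sellke (2025): ``Nonparametric MLE for Gaussian location mixtures: certified computation and generic behavior,'' arXiv:2503.20193.

Rubin, B. (1999): ``Inversion and characterization of the hemispherical transform,'' \emph{J. Anal. Math.}, 77, 105--128.

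Tropp, J. (2011): ``Improved analysis of the subsampled randomized Hadamard transform,'' \emph{Adv. Adapt. Data Anal.}, 3, 115--126.

Zhang, Y. (2026): ``Fast computation and theoretical guarantees for the NPMLE in exponential family mixtures,'' arXiv:2604.19725.

}

\appendix
\section{Proofs}

Throughout, $n$ is large. The positive constants $c$ and $C$ do not depend on $n$, $\rho$, the weights or the cube.

\begin{proof}[Proof of Lemma \ref{rep}]
Let $\beta_1,\beta_2,\dots$ be independent draws from $F$, and put $C_k=\{x:x^\top\beta_j\le0,\ j\le k\}$. Then $(1-F(R(x)))^k=\PP(x\in C_k)$. The hyperplanes $\beta_j^\perp$, $j\le k\le K$, and the coordinate hyperplanes cut $\RR^{d+1}$ into pointed cones. Barycentric subdivision of these cones partitions $C_k\setminus\{0\}$ into relatively open simplicial cones. The number of pieces and the work are at most $K^{c_d-1}$ for a suitable $c_d$. A piece of dimension $j$ is defined by $j$ strict inequalities and $d+1-j$ equations, so it lies in $\QQ$. Pad the list with empty sets to length $K^{c_d-1}$.

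Draw $k$ uniformly from $\{1,\dots,K\}$. With probability $\tau^k1\{k<K\}$ return a uniform member of the list for $C_k$, and otherwise return $\emptyset$. Then $M\,\EE1_Q(x)=\sum_{k=1}^{K-1}\tau^k(1-F(R(x)))^k$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{solve}]
We use a sketched Hessian, as in Pilanci and Wainwright (2016). Let $r=|S|$, and let $A$ have columns $a(\beta)$, $\beta\in S$. Two known facts are needed. First, if $\Pi$ is a subsampled randomized Hadamard transform with $\lceil rn^b\rceil$ rows, then $\Pi A$ costs $\OO(nr\log n)$ operations, and w.o.p.
\[
\tfrac12\|Ae\|^2\le\|\Pi Ae\|^2\le2\|Ae\|^2\quad\text{for all }e
\]
(Tropp, 2011, Section 3). Second, a convex quadratic with coefficients bounded by a power of $n$ can be minimized over the simplex in $\RR^r$ to accuracy $t$ in $\OO(r^3\log(n/t))$ operations (Monteiro and Adler, 1989). Note that $r^3\le nr$, and that the Gram matrix of $\Pi A$ costs $\OO(r^3n^b)$.

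Regard $L_K$ as a function of the mass vector $\pi$, with gradient $g$. If $\pi+e$ is in the simplex,
\[
g^\top e-K^2\|\Pi Ae\|^2\le L_K(\pi+e)-L_K(\pi)\le g^\top e-\tfrac18\|\Pi Ae\|^2 .
\]
Maximize the left side to accuracy $\zeta^4$. Comparison with $e=(\pi_S-\pi)/(8K^2)$, where $\pi_S$ is optimal, shows that the gain is at least $(L_K(\pi_S)-L_K(\pi))/(8K^2)-\zeta^4$. After $\OO(K^2\log^2n)$ steps the error is at most $\zeta^3$. Strong concavity gives $\|A(\pi-\pi_S)\|\le2\zeta^{3/2}$, and so $\|w_F-w_S\|\le2K^2\zeta^{3/2}$. Since $\Psi_S$ is $2\sqrt n$-Lipschitz, the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{step}]
Let $\beta$ have slack $\sigma$ and partner $\beta'$. Then
\begin{align*}
D_{w_F}(\beta)-D_{w_F}(\beta')&=\sigma(\beta')-\sigma+(a(\beta)-a(\beta'))^\top(w_F-w)\\
&\le\sigma(1+\|w_F-w\|)=\sigma(1-\lambda)/\lambda .
\end{align*}
Hence $D_{w^+}(\beta)\le(1-\lambda)\max_\BB D_w+\lambda\max_SD_{w_F}$. By convexity of $h$,
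\[
\Psi(w^+)\le(1-\lambda)\Psi(w)+\lambda\Psi_S(w_F)\le\Psi(w)-\lambda\Gamma+\zeta ,
\]
where $\Gamma=\Psi(w)-\min\Psi_S\ge\Delta$. Strong convexity of $\Psi_S$ gives $\|w-w_S\|\le K\sqrt{2\Gamma}$ and $\|w_F-w_S\|\le K\sqrt{2\zeta}\le1$. Thus $\lambda\Gamma\ge\Gamma/(3+K\sqrt{2\Gamma})$, and this is increasing in $\Gamma$.
\end{proof}

\subsection*{Coordinates and uniform deviations}
It suffices to prove Lemmas \ref{drift} and \ref{count} for one panel. Replace $X_i$ by $T^\top X_i/\|T\|$, multiplied by an independent radius with a $C^\infty$ density supported in $[1/2,1]$. This changes neither the half-spaces in $\eta$ nor the form \eqref{W} of the weights. The new $X_i$ has a $C^\infty$ density $f$ on $\RR^{d+1}$, supported in the unit ball. Write $x=(u,t)\in\RR^d\times\RR$, so that $R(x)=\{\eta:u^\top\eta+t>0\}$. A cube of side $s$ has $\mu(B)\le Cns$.

Boolean combinations of a bounded number of half-spaces form a Vapnik--Chervonenkis class. By the relative deviation inequalities for such classes (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1), w.o.p.\ every set $E$ in the class satisfies
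\begin{equation}\label{vc}
\bigl|\#\{i:X_i\in E\}-nP(E)\bigr|\le\sqrt{nP(E)}\,\log n+\log^2n .
\end{equation}
Write $Z_Q$ for $Z_w$ with $w=1_Q$, and $\osc_B$ for the supremum minus the infimum on $B$. An increment of $Z_Q$ within $B$ involves only hyperplanes that meet $B$. So \eqref{vc} gives, for all cubes $B$ and all $Q\in\QQ\cup\{\RR^{d+1}\}$,
\begin{equation}\label{noise}
\osc_BZ_Q\le C\sqrt{1+\mu(B)}\,\log^2n,\qquad\sup|Z_Q|\le C\sqrt n\log n .
\end{equation}
By \eqref{W}, the same bounds multiplied by $1+M$ hold for every $Z_w$ with $w\in\WW$. Also,
\begin{equation}\label{Nmu}
N(B)>n^b\quad\Longrightarrow\quad N(B)/3\le\mu(B)\le3N(B).
\end{equation}

\begin{proof}[Proof of Lemma \ref{drift}]
Let $\chi$ be the $2\pi$-periodic indicator of $(0,\pi)$, and let $\chi_n$ be its Fej\'er mean of order $n^3$. Then $0\le\chi_n\le1$, its $k$th Fourier coefficient has modulus at most $1/(1+|k|)$, and $\int_{-1}^1|\chi-\chi_n|\le Cn^{-3}\log n$. Hence $1_Q(x)$ differs from $\prod_j\chi_n(x^\top\xi_j)$ by at most $Cn^{-3}\log n$ in $L^1(P)$.

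Each $k_j$ in \eqref{omega} takes any value $k$ with $|k|\le n^3$ with probability at least $c/((1+|k|)\log n)$. Expanding the product therefore gives
\begin{equation}\label{fourier}
G_w=nH_0+nM\,\EE[\vartheta H_\omega]+\OO(M/n),\qquad|\vartheta|\le C(\log n)^{2d+2}.
\end{equation}
Here the expectation is over the draw \eqref{omega}, $\vartheta$ is a function of that draw, and
\[
H_\omega(\eta)=\int_{t>-u^\top\eta}f(u,t)\,e^{i(u^\top\omega'+t\omega_0)}\,du\,dt .
\]
Differentiating,
\begin{equation}\label{grad}
\nabla H_\omega(\eta)=\int u\,f(u,-u^\top\eta)\,e^{iu^\top(\omega'-\omega_0\eta)}\,du .
\end{equation}
Fix a cube $B$ of side $s$. We may assume $b<1/(2d+1)$, so that $s\le n^{-b}/2$. There are three cases.

Suppose $(1+|\omega_0|)s\le n^{-b}$, which includes $\omega=0$. With $k=\lceil3/b\rceil$, \eqref{grad} bounds the derivatives of order $k+1$ by $C(1+|\omega_0|)^k$. So $H_\omega$ is within $Cn^{-3}$ of its Taylor polynomial of degree $k$ on $B$.

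Otherwise $|\omega_0|s\ge n^{-b}/2$. If $\omega'/\omega_0\notin B^*$, then $\|\omega'-\omega_0\eta\|\ge n^b/2$ on $B$. The amplitude in \eqref{grad} has compact support and derivatives bounded uniformly in $\eta$. Integration by parts gives $\|\nabla H_\omega\|\le Cn^{-3}$ on $B$.

In the remaining case, $\omega'/\omega_0\in B^*$, we use only that $H_\omega$ is within $\mu(B)/n$ of a constant on $B$.

Let $\varpi(B)$ be the probability that a draw returns a point of $B^*$. Insert these approximations in \eqref{fourier} and take real parts. The distance on $B$ from $G_w$ to $\Pol$ is then at most $n^b\varpi(B)\mu(B)+CM/n$. Since $\sqrt{\mu(B)}\le C\sqrt{ns_0}\le Cn^\kappa$, this is at most $n^{-b}\sqrt{1+\mu(B)}$ whenever $\varpi(B)\le n^{-\kappa-3b}$. A cube with larger $\varpi(B)$ is left unmarked with probability at most $\exp(-n^b)$, and there are $\OO(n^d)$ cubes.
\end{proof}

\subsection*{Isolation of near maxima}
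For a cube $B$ with side $s$ and center $c_B$, put
\[
V(B)=\{(u,t):\|u\|\le1,\ |u^\top c_B+t|\le\sqrt d\,s\},\qquad m(B)=nP(V(B)).
\]
The set $V(B)$ contains every $x$ in the support of $f$ whose hyperplane meets $B$, and it increases with $B$. In particular $\mu(B)\le m(B)$. Let $\gamma=b/(36d+18)$. The next lemma takes the place of a lower bound on the density.

\begin{lemma}\label{geom}
Let $B$ have side $s$ and $m(B)\ge1$, and fix $J,\Lambda\ge2$.
\begin{enumerate}
\item[(a)] If a cube $B'\subset B$ has side $\theta s$, then $m(B')\le C\theta m(B)+Cn^{-2}$.
\item[(b)] If a cube $B'$ has side $s$ and $\|c_B-c_{B'}\|\ge n^{5b}s$, then $nP(V(B)\cap V(B'))\le Cn^{\gamma-5b}m(B)$.
\item[(c)] Any $J$ points of $B$ at mutual distances at least $s/(2\Lambda)$ can be ordered as $\eta_1,\dots,\eta_J$ so that the following holds. There are disjoint sets $E_1,\dots,E_{J-1}\subset V(B)$ with $nP(E_j)\ge n^{-b/2}m(B)$. For $x\in E_j$, the half-space $R(x)$ contains the balls of radius $n^{-3\gamma}s$ about $\eta_{j+1},\dots,\eta_J$, and it misses those about $\eta_1,\dots,\eta_j$.
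\end{enumerate}
\end{lemma}

\begin{proof}
For $\|u\|\le1$ let $I_u$ be the section of $V(B)$ at $u$, and put $\psi(u)=\int_{I_u}f(u,t)\,dt$, with $\psi=0$ elsewhere. Since $s^{6d+3}\le n^{-3}$, the function $f(u,\cdot)$ is within $Cn^{-3}$ on $I_u$ of a polynomial of degree $6d+2$. For such a polynomial, the supremum and the average of its modulus on an interval are comparable. Its supremum on $I_u$ is at most $C\theta^{-6d-2}$ times its supremum on a subinterval $I$ of relative length $\theta$. Hence
\begin{equation}\label{section}
c\,\theta^{6d+3}\psi(u)-Cn^{-3}\le\int_If(u,t)\,dt\le C\theta\psi(u)+Cn^{-3}.
\end{equation}
Integrating the upper bound proves (a).

The function $\psi$ has derivatives of every order bounded uniformly in $B$. On a box of side $n^{-\gamma/d}$ it is within $Cn^{-2}$ of a polynomial of fixed degree. Comparing supremum and average again, and using $\int\psi=m(B)/n\ge1/n$, we get
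\begin{equation}\label{psi}
\sup\psi\le Cn^\gamma\int\psi .
\end{equation}
In (b), membership of both sets confines $u$ to a slab of width $Cn^{-5b}$ in the unit ball, so \eqref{psi} gives the claim.

For (c), \eqref{psi} shows that those $u$ for which two of the values $u^\top\eta_j$ are within $n^{-2\gamma}s$ carry a fraction at most $Cn^{-\gamma}\le1/2$ of $\int\psi$. So for some ordering, a set $U$ carrying a fraction at least $1/(2\,J!)$ has $u^\top(\eta_{j+1}-\eta_j)\ge n^{-2\gamma}s$ for all $j$. Let $E_j$ consist of the $(u,t)$ with $u\in U$, $\|u\|\le1$ and $-t$ in the middle third of $[u^\top\eta_j,u^\top\eta_{j+1}]$. These sets are disjoint, lie in $V(B)$, and separate the balls as required. By \eqref{section},
\[
nP(E_j)\ge cn^{-b/3}m(B)-Cn^{-2}\ge n^{-b/2}m(B).\qedhere
\]
\end{proof}

Write $e(B)=n^{-b}\sqrt{m(B)}$. Call a cube $B$ of side $s$ \emph{flat} for $w$ if $m(B)\ge n^{5b}$ and the following holds. There are $p\in\Pol$ with $\sup_B|p|\le n^2$, and $J$ points of $B$ at mutual distances at least $s/\Lambda$, such that $Z_w+p$ is within $5e(B)$ of its supremum over $B$ at each of these points.

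\begin{lemma}\label{flat}
There is $J=J(d,b)$ such that for every fixed $\Lambda\ge2$, w.o.p., no $w\in\WW$ has more than $n^{5b(d+1)}$ flat cubes.
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to finitely many weights.} Let $k=\lceil n^{3b}\rceil$, and fix an $n^{-2}$-net of the unit sphere of size $\OO(n^{2d})$. Let $\WW'$ consist of the functions $1+(M/k)\sum_{j\le k}1_{Q_j}$, where the $Q_j\in\QQ$ have all their normals in the net. This family is nonrandom, and $|\WW'|\le n^{Ck}$. We claim that on the event \eqref{vc}, each $w\in\WW$ has some $w'\in\WW'$ with
\begin{equation}\label{net}
\osc_B(Z_w-Z_{w'})\le e(B)\quad\text{whenever }m(B)\ge n^{5b}.
\end{equation}

Hold the data fixed, draw $Q_1,\dots,Q_k$ independently from $\nu$, and put $\bar w=1+(M/k)\sum_j1_{Q_j}$. Consider the increment of $Z_w-Z_{\bar w}$ between two given points of $B$. By \eqref{noise} and Hoeffding's inequality, it is at most $CM\sqrt{m(B)/k}\,\log^3n=o(e(B))$ in modulus, except with probability $2\exp(-\log^2n)$.

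Divide $B$ into boxes of side about $n^{-2}$, and choose a point in each nonempty intersection of a box with a cell. On such an intersection $D_w$ and $D_{\bar w}$ are constant, while $G_w$ and $G_{\bar w}$ vary by $\OO(M/n)$. Over all cubes there are at most $n^C$ pairs of chosen points. So some realization of $\bar w$ has $\osc_B(Z_w-Z_{\bar w})\le e(B)/2$ for all the cubes in question.

Now round the normals to the net. Within the unit ball, each $Q_j$ changes only inside $2d+2$ slabs of width $2n^{-2}$. By \eqref{vc}, $Z_{\bar w}$ changes by at most $CM\log^2n$. This is $o(e(B))$, because $e(B)\ge n^{3b/2}$, and \eqref{net} follows.

\emph{Step 2: configurations.} Let $l=\lceil n^{4b}\rceil$. Suppose some $w$ has more than $n^{5b(d+1)}$ flat cubes. There are $\OO(\log n)$ side lengths, so a greedy choice gives $l$ flat cubes of a common side $s$ whose centers are at least $n^{5b}s$ apart. Replace $w$ by $w'$. In each of these cubes, replace $p$ by a polynomial within $1$ of it from a fixed net of size at most $n^{3\dim\Pol}$. Replace each of the $J$ points by a point within $n^{-3\gamma}s$ from a fixed grid in $B$ of size $\OO(n^{3\gamma d})=\OO(n^{b/12})$.

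The grid points are at least $s/(2\Lambda)$ apart. Order them as in Lemma \ref{geom}(c). Let $Y_{B,j}$ be the supremum of $Z_{w'}+p$ over the part of $B$ within $n^{-3\gamma}s$ of the $j$th point. Flatness and \eqref{net} give
\begin{equation}\label{ties}
|Y_{B,j+1}-Y_{B,j}|\le7e(B)\qquad\text{for all $l$ cubes and all }j<J .
\end{equation}
For given $w'$ and $s$, the number of possible configurations of cubes, polynomials and grid points is at most $(Cn^{d+3\dim\Pol+bJ/12})^l$.

\emph{Step 3: the probability of \eqref{ties}.} Fix $w'$ and a configuration. Replace the sample by a Poisson process of intensity $nP$, leaving $G_{w'}$ unchanged. The process has exactly $n$ points with probability at least $c/\sqrt n$, so this costs a factor $C\sqrt n$ in the final bound.

For each of the $l$ cubes $B$, take the sets $E_j$ of Lemma \ref{geom}(c), and remove from them $V(B')$ for each of the other cubes $B'$. The resulting sets $E_{B,j}$ are disjoint over all pairs $(B,j)$. By Lemma \ref{geom}(b),
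\[
nP(E_{B,j})\ge(n^{-b/2}-Cl\,n^{\gamma-5b})\,m(B)\ge\tfrac12n^{-b/2}m(B).
\]
Condition on the process outside these sets, and let $W_{B,j}$ be the sum of $w'$ over its points in $E_{B,j}$. The $W_{B,j}$ are independent. Points of $E_{B',j}$ with $B'\ne B$ add a constant to $D_{w'}$ on $B$. Points of $E_{B,j}$ add $W_{B,j}$ on the balls numbered $j+1,\dots,J$ in $B$, and add nothing on the others. Therefore $Y_{B,j+1}-Y_{B,j}$ equals $W_{B,j}$ plus a quantity fixed by the conditioning.

Each $W_{B,j}$ is the sum of a Poisson number of iid terms, all at least one. Given the sequence of terms, at most $14e(B)+1$ values of that number put the sum in a given interval of length $14e(B)$. A Poisson variable of mean $\theta$ takes any one value with probability at most $C/\sqrt\theta$. Hence \eqref{ties} has probability at most $(Cn^{-3b/4})^{(J-1)l}$.

Choose $J$ so that $3b(J-1)/4-bJ/12\ge d+3\dim\Pol+2$. This choice does not involve $\Lambda$. Summing over configurations, side lengths and $w'$ gives a probability of at most $C\sqrt n\,(\log n)\,n^{Ck-l}$. Since $l/k\to\infty$, the lemma follows.
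\end{proof}

\begin{proof}[Proof of Lemma \ref{count}]
Take $J$ from Lemma \ref{flat}, and then a power of two $\Lambda$ with $\Lambda^b\ge2^dJ$. Work on the events of \eqref{vc} and Lemmas \ref{drift} and \ref{flat}. Call $B$ \emph{tight} if $m(B)\ge n^{5b}$ and $B$ contains a point of slack at most $e(B)$. A cube that contains a tight cube is tight. So the tight cubes with sides $s_0\Lambda^{-j}$, $j\ge0$, form a forest of depth at most $\log_\Lambda(2n)$.

Suppose that an unmarked cube $B$ of side $s$ has more than $2^dJ$ children in this forest. Then $J$ of them have indices that agree in parity in every coordinate. They supply $J$ points of slack at most $e(B)$, at mutual distances at least $s/\Lambda$. By Lemma \ref{drift}, $G_w$ is within $2e(B)$ on $B$ of some $p\in\Pol$, and $\sup_B|p|\le n^2$ because $0\le G_w\le n(1+M)$. Thus $B$ is flat.

Only $n^{\kappa+\OO(b)}$ cubes are marked or flat, and each has at most $\Lambda^d$ children. Cutting the edges below these cubes leaves at most $n^{\kappa+\OO(b)}$ trees, in which every node has at most $2^dJ$ children. Each tree has $\OO((2^dJ)^{\log_\Lambda(2n)})=\OO(n^b)$ nodes. Intermediate side lengths add a constant factor, so there are at most $n^{\kappa+\OO(b)}$ tight cubes.

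Now let $B$, of side $s$, be as in the lemma. There are $\OO(n^{\kappa+5bd})$ cubes with $2n^{5b}s>s_0$. Any other $B$ lies in a cube $B^+$ with side in $[n^{5b}s,2n^{5b}s)$. By \eqref{Nmu} and Lemma \ref{geom}(a), $m(B^+)\ge cn^{5b}N(B)\ge n^{5b}$. Hence $2n^b\sqrt{N(B)}\le e(B^+)$, and $B^+$ is tight. Each $B^+$ arises from $\OO(n^{5bd})$ cubes $B$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{cover}]
By \eqref{Nmu}, no cube of side $s_1$ enters the queue. Let $B$ be unmarked with $N(B)>n^b$. By Lemma \ref{drift}, \eqref{noise} and \eqref{Nmu}, $D_w$ is within $CM\sqrt{N(B)}\log^2n$ of a member of $\Pol$ on $B$. Interpolation on the fixed grid is a bounded projection onto $\Pol$, so the same holds for the interpolant with a larger $C$. Therefore
\begin{equation}\label{ub}
\max_BD_w\le D_w(\eta_B)+n^b\sqrt{N(B)}.
\end{equation}

On termination, every point lies in an enumerated cube or in a cube left in the queue. In the first case $S$ meets its cell. In the second the key is at most $\max_\BB D_w$, so the cube is unmarked. For $\eta\in B$, \eqref{ub} then gives
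\[
\sigma(\eta)\ge n^b\sqrt{N(B)}\ge\|a(\eta)-a(\eta_B)\|,\qquad
\sigma(\eta_B)\le\sigma(\eta)+n^b\sqrt{N(B)}\le2\sigma(\eta).
\]
So $S$ is a cover.

Every cube removed in step (c) has key at least $\max_\BB D_w$. Indeed, either a maximizer has already been enumerated, or one lies in a queued cube, whose key is at least $\max_\BB D_w$ by \eqref{ub}. Thus every removed cube is marked or is counted by Lemma \ref{count}. It follows that at most $n^{\kappa+\OO(b)}$ cubes are examined. Each contributes $n^{\OO(b)}$ points and costs $n^{1+\OO(b)}$ operations, since one evaluation of $D_w$ costs $\OO(n)$. The marks cost $n^{\kappa+\OO(b)}$ operations by Lemma \ref{rep}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $b$ small enough that the terms $\OO(b)$ are below $\epsilon$ and below $1/2-\kappa$. All subsamples have size at least $\sqrt n$, and the number of calls is polynomial in $n$. So w.o.p.\ \eqref{noise} holds at every stage, and every call satisfies Lemmas \ref{solve} and \ref{cover}. There are $\OO(n^{1/4+b}\log n)$ iterations, each costing $n^{1+\kappa+\OO(b)}$ operations. This gives the bounds on the running time and on $|S|$.

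\emph{Convergence.} Suppose that a stage starts with $\Delta\le CM\sqrt n\log n$. By Lemma \ref{step}, while $\Delta\ge1$ each iteration reduces $\sqrt\Delta$ by at least $1/(20K)$. Once $\Delta\le1$, the next value is at most $(1-1/(5K))\Delta+\zeta$. Hence $\Delta\le10K\zeta$ from iteration $\OO(K\sqrt M\,n^{1/4}\log n)$ onward, and in particular at the start of the last iteration.

Let $F^*$ maximize $L_K$ over $\BB$ for this stage, and put $w^*=w_{F^*}$. The weights $w$ used for the last cover satisfy
\begin{equation}\label{close}
\|w-w^*\|\le K\sqrt{20K\zeta}.
\end{equation}
Cells charged by $F^*$ maximize $D_{w^*}$, so their slack at $w$ is at most $\sqrt n\|w-w^*\|<1$. The last $S$ therefore meets them, and $w_S=w^*$. Consequently the last $F$ satisfies
\begin{equation}\label{last}
L_K(F)\ge L_K(F^*)-\zeta,\qquad\Psi(w_F)-L_K(F)\le2K\sqrt{2n\zeta}+\zeta\le1 .
\end{equation}

We verify the supposition by induction. At the first stage, \eqref{gap} gives $\Delta=\OO(K\sqrt n)$. When the sample size grows from $n'$ to $n''\le2n'$, the trend $G_{w_F}$ is multiplied by $n''/n'$. By \eqref{noise}, the new $D_{w_F}$ is uniformly within $CM\sqrt n\log n$ of $n''/n'$ times the old one. Now \eqref{gap} with $S=\BB$ and \eqref{last} give the required bound.

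\emph{Removing the truncation.} At the last stage let $q$, $q^*$ and $\hat q$ be the vectors of half-space probabilities of $F$, $F^*$ and an NPMLE. As functions of such vectors, $L$ and $L_K$ are strongly concave with modulus $1/2$. Thus $\|q-q^*\|^2\le4\zeta$.

Call a vector \emph{moderate} if all the corresponding $p_i$ are at least $n^{-\delta}/4$. Each coordinate then has $\tau(1-q_i)\le1-n^{-\delta}/4$. At a moderate vector, therefore, $L$ and $L_K$ differ by at most $4n^{1+\delta}\exp(-n^\delta/4)\le\zeta$, and so do their gradients in $\ell^1$ norm. If either $q^*$ or $\hat q$ is moderate, its first order condition and concavity show that it is within $\zeta$ of optimal for the other objective. In both cases $\|q^*-\hat q\|^2\le4\zeta$.

If $\min_i\hat p_i\ge n^{-\delta}$, it follows that $\|q-\hat q\|\le4\sqrt\zeta$, and no extreme fit is reported. So a report implies (ii).

If no report is made, then $q$ and $q^*$ are moderate, $\|q^*-\hat q\|\le2\sqrt\zeta$, and $\hat q$ is moderate too. With $\hat w_i=\ell'(\hat q_i)$, \eqref{close} gives $\|w-\hat w\|\le n^C\sqrt\zeta$. Every cell charged by any NPMLE maximizes $D_{\hat w}$. Its slack at $w$ is thus less than one, and $S$ meets it. Finally,
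\[
L(F)\ge L_K(F)-\zeta\ge L_K(F^*)-2\zeta\ge\max L-2\zeta ,
\]
which completes the proof of (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{overlap}]
We return to the original $X_i$ on the sphere. Each power $F(R(x))^k$ is a mixture of indicators from a Vapnik--Chervonenkis class. By polynomial approximation, for each $t>0$ the strong law holds uniformly in $F$ for the functions $\log(t+F(R(x)))$. Work on the event where it holds for all rational $t>0$, and also for $\log F_0(R(x))$.

Suppose the conclusion fails. Along a subsequence there are NPMLEs $\hat F_n\to F$ weakly, and points $x_n\to x_*$ in the support of $P$, with $\hat F_n(R(x_n))\to0$. For $\theta>0$, the relatively open set $\{\beta\in\BB:x_*^\top\beta>\theta\}$ eventually lies in $R(x_n)$. Hence $F(R(x_*))=0$.

Since $F(x^\perp)=0$ for almost every $x$, we have $\hat F_n(R(x))\to F(R(x))$ almost everywhere. Optimality of $\hat F_n$ and the uniform strong law give
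\[
\int\log(t+F(R(x)))\,dP\ge\int\log F_0(R(x))\,dP .
\]
Let $t\downarrow0$. By the information inequality, $F(R(x))=F_0(R(x))$ for $P$-almost every $x$. In each case we show that $F(R(x_*))=F_0(R(x_*))>0$, a contradiction.

In case (b), use the fact that the masses of almost all hemispheres determine the odd part of a measure (Rubin, 1999). With a check denoting reflection, $F-\check F=F_0-\check F_0$. Since $F_0\perp\check F_0$, this forces $F\ge F_0$, and so $F=F_0$.

In case (a), translate and rescale so that the ball is the unit ball. Within the box, a half-space is sandwiched between slightly shifted half-spaces with any sufficiently close normals. Since $F_0$ has a density, it follows that $F(u^\top\eta>t)=F_0(u^\top\eta>t)$ for \emph{all} unit $u$ and all $|t|<1$. In particular $F$ charges no hyperplane through the origin, and so it has no atoms, because $d\ge2$.

It remains to show that $F$ does not charge a tangent hyperplane $\{u^\top\eta=1\}$. Take a unit $v\perp u$ and $r>0$. For small $\theta>0$, $F$ and $F_0$ agree on $\{(u-\theta v)^\top\eta>1-\theta r\}$. Letting $\theta\downarrow0$,
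\[
F(u^\top\eta>1)+F(u^\top\eta=1,\ v^\top\eta<r)=F_0(u^\top\eta>1).
\]
The second term is thus independent of $r>0$, so $F(u^\top\eta=1,\ v^\top\eta>0)=0$ for every such $v$. All mass on the tangent hyperplane lies at the point $u$, and there is none there.
\end{proof}

\section{A Worst Case Example}

We prove Theorem \ref{hard}. Under the exponential time hypothesis, no algorithm decides in time $g(k)N^{o(k)}$ whether a graph on $\{1,\dots,N\}$ has a $k$-clique (Chen, Huang, Kanj and Xia, 2006). We thicken the hyperplanes that Giannopoulos, Knauer and Rote (2009, Section 5) use to encode this problem. We then add observations that make the likelihood nearly linear.

Let $\eta\in[0,N+1]^k$, $\theta=1/(32N)$ and $|t|<\theta$. Consider the slabs
\[
|\eta_i-v|<\frac1{16N}+t,\qquad|\eta_i-u+N(\eta_j-v)|<\frac14+t .
\]
The first is taken for all $i$ and all vertices $v$, and the second for all $i<j$ and all ordered adjacent pairs $(u,v)$. There are $k+\binom k2$ families of parallel slabs, and the slabs within a family are disjoint. A point in a slab of every family is within $1/(8N)$, in each coordinate, of an integer vector $z$ with $|z_i+Nz_j-u-Nv|<1$ for the relevant pairs. Then $(z_i,z_j)=(u,v)$, so $z$ lists a clique. Conversely, a clique gives such a point for every $|t|<\theta$.

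Each slab is the intersection of two open half-spaces whose union is the whole space. Write these half-spaces as $R_j=\{g_j(\eta)+t>0\}$, $j\le m$. The graph has a $k$-clique exactly when some $(\eta,t)$ with $|t|<\theta$ lies in $m/2+k+\binom k2$ of them, and no such point lies in more.

Now treat $t$ as a further coefficient, so that $d=k+1$. Let it range over $[-2T,2T]$, where $T=\OO(N^2)$ is an integer exceeding every $|g_j|$ on the box. The resulting box can be rescaled to $[0,1]^d$. Put $\alpha=1/(20m)$ and $U=160000\,m^3$. The sample consists of $R_1,\dots,R_m$ and the following padding:
\begin{itemize}
\item for $c=-T$ and $c=-\theta$, $(1-\alpha)U$ copies of $\{t<c\}$ and $(1+\alpha)U$ copies of $\{t>c\}$;
\item for $c=\theta$ and $c=T$, $(1+\alpha)U$ copies of $\{t<c\}$ and $(1-\alpha)U$ copies of $\{t>c\}$.
\end{itemize}
The bit length of the data is polynomial in $N$.

Consider a distribution with mass $\alpha$ on $\{|t|<\theta\}$ and mass $(1-\alpha)/2$ on each of $\{t<-T\}$ and $\{t>T\}$. It maximizes the likelihood of the padding at each cut, and it gives each $R_j$ probability at least $1/4$. An NPMLE $\hat F$ therefore loses at most $m\log4$ on the padding. The loss at a cut is $2U$ times a Kullback--Leibler divergence, which dominates the squared Hellinger distance. So $\hat F(t<c)$ and $\hat F(t>c)$ are within $2\sqrt{m/U}=\alpha/10$ of their sample frequencies. It follows that $\hat F(|t|<\theta)>0$, and that every fitted probability is within $\alpha$ of $1/2$.

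Take $w_i=1/\hat p_i$. On $\{|t|<\theta\}$ the padding contributes a constant to $D_w$, and each $R_j$ has weight in $[2-4\alpha,2+8\alpha]$. Since $12\alpha m+4\alpha<2$, a point of this region that lies in more of the $R_j$ has a strictly larger $D_w$. Every cell that $\hat F$ charges in the region therefore lies in the largest possible number of the $R_j$. Scanning any list that meets the cells charged by $\hat F$ decides whether there is a $k$-clique. \qed

\end{document}
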